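\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\og}{\overline{\gamma}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{A short convergence proof for Luenberger-like anthracnose observers, under corrected hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Fotsa Mbogne, Houpa Danga and B\'ekoll\'e for observers of an anthracnose model, in its within-host and spatial versions. The theorem is false as printed, and we give counterexamples. We prove a corrected version from three sign inequalities, with no linearization. Assume that the rate coefficient of the disease is bounded away from zero. Then the error decays exponentially if the volume correction is absent or is dominated by the rot correction. In the remaining cases we obtain global exponential convergence under a positive lower bound on the growth coefficient, a one-sided Lipschitz bound and a small-gain inequality. This inequality is automatic when the growth speed of the berry does not increase with the inhibition rate. Neither it nor the two lower bounds can simply be omitted.
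\end{abstract}

\section{Introduction}

Anthracnose is a fungal disease of tropical crops, coffee among them. Models for its control by fungicides and by impulsive strategies were developed in \cite{fotsa,fotsa2}. In the form given in \cite{source}, the inhibition rate $\theta$, the berry volume $v$ and the rot proportion $\rho$ satisfy
\begin{align}
\partial_t\theta&=\alpha(1-w\theta)+\dv(A\nabla\theta),\qquad \langle A\nabla\theta,n\rangle=0\text{ on }\partial U,\label{M1}\\
\partial_t v&=f(\theta,v),\label{M2}\\
\partial_t\rho&=\og(\theta,v,\rho)(1-\rho),\label{M3}
\end{align}
on a bounded $C^1$ domain $U\subset\mathbb R^3$ with normal $n$, where
\[
f(y,r)=\beta(y)\Big(1-\frac{r}{V(y)}\Big),\qquad V(y)=(1+\varepsilon-y)\,\eta\,v_{\max},\qquad w=\frac1{1-\sigma u}.
\]
The coefficients $\alpha,\beta,\og,\eta,A$ and the fungicide control $u$ also depend on $(t,x)$, which we usually omit. The within-host model is obtained by deleting $x$ and the diffusion term.

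Only $v$ and $\rho$ are measured. Fotsa Mbogne, Houpa Danga and B\'ekoll\'e \cite{source} designed an observer $\hth$ for $\theta$ with two correction terms, one for each measurement. They use the following terminology, in which the norm is the absolute value or the norm of $L^2(U)$.

\begin{definition}
The observer is locally asymptotically stable if $\|\theta(t)-\hth(t)\|\to0$ for all sufficiently small initial errors. It is locally exponentially stable if there are $k,t_0>0$ such that, for these initial errors, $\|\theta(t)-\hth(t)\|<\exp(-kt)$ when $t>t_0$. The properties are global if every initial error is allowed.
\end{definition}

The main result of \cite{source} is a list of stability criteria, stated there as Theorem 3.2 for the within-host model and as Theorem 4.2 for the spatial model. We know of no other proof of it; the later work \cite{filter} treats the estimation problem by stochastic filtering. To handle the volume correction, the argument in \cite{source} differentiates $v$ with respect to $\theta$, expands the quotient $v/\hv$, where $\hv$ is the estimated volume, and passes to an approximate scalar equation. But $\hv-v$ depends on the whole past of the error, and the resulting criterion turns out to be wrong.

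\emph{The theorem therefore cannot be proved as printed, and what we prove is a corrected version.} The precise situation is as follows, for both models.
\begin{itemize}
\item Item (i) of the theorem is true as stated.
\item Item (ii) and the global part of item (iv) need a damping hypothesis (see subsection \ref{claims} for the reading of their coercivity condition). If $\inf\alpha>0$, they hold with exponential decay from any initial error, and coercivity is unnecessary.
\item Item (iii) and the local part of item (iv) are false even when $\alpha$, $\beta$ and $v$ are bounded away from zero. We replace their criterion by Assumption \ref{H} and the inequality $K\ell<ab$ between its constants. The conclusion is then global exponential stability.
\end{itemize}

The simplification comes from the fact that the volume correction can only increase $\hth$. Consequently the positive part of $\theta-\hth$ decays on its own, and only a $2\times2$ quadratic form remains to be examined. The same computation serves for both models.

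The tools are classical. Testing an equation with a positive part is Stampacchia's truncation method, for which we use \cite{wachsmuth}. Combining several scalar inequalities is the idea of vector Lyapunov functions \cite{bellman}. Order properties of estimation errors are the basis of interval observers; see \cite{gouze} and, for an epidemic model, \cite{aronna}. The energy estimate in the absence of volume correction is already in \cite{source}.

Section \ref{S2} sets out the observers and the statements of \cite{source}. Section \ref{S3} treats the within-host model, with the proof in subsection \ref{S31} and counterexamples in subsection \ref{S32}. Section \ref{S4} follows the same plan for the spatial model. We conclude in section \ref{S5}.

\section{Modelling assumptions and observers}\label{S2}

\subsection{The observers and their error equations}

The following assumptions are part of those of \cite{source} and are in force throughout.

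\begin{assumption}
The coefficients are measurable. The function $\alpha$ and the gains $k_1,k_2$ are nonnegative and bounded on bounded time intervals. Moreover $\varepsilon\ge0$, $0<\sigma<1$, $0\le u\le1$ and $0<\eta^*\le\eta\le1/(1+\varepsilon)$ for a constant $\eta^*$. In particular $w\ge1$, and $V\le v_{\max}$ on $[0,1]$.
\end{assumption}

\begin{assumption}
The function $\beta$ is nonnegative and nonincreasing in the inhibition rate. The function $\og$ is nondecreasing in the inhibition rate.
\end{assumption}

Write $r^{\pm}=\max\{\pm r,0\}$. The observer of \cite{source} is
\begin{equation}\label{O}
\partial_t\hth=\alpha(1-w\hth)+k_1\phi_1+k_2\phi_2+\dv(A\nabla\hth),\qquad \partial_t\hv=f(\hth,\hv),
\end{equation}
with the boundary condition of \eqref{M1}, with $\hv(0)=v(0)$, and with
\[
\phi_1=\delta\,(1+\varepsilon-\hth)\frac{(\hv-v)^+}{\hv},\qquad
\phi_2=\delta\,\big(\partial_t\rho-\og(\hth,v,\rho)(1-\rho)\big).
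\]
Here $\delta=1$ if $0<\hth<1$ and $\delta=0$ otherwise, and $\phi_1=0$ if $\hv=0$.\footnote{In the spatial formula of \cite{source} the switch $v\le\hv$ is printed as $v\le\hth$. We take this to be a misprint and follow the within-host formula.}

As in \cite{source}, solutions are defined for $t\ge0$, with $\theta,\hth,\rho\in[0,1]$ and $v,\hv\in[0,v_{\max}]$. If $\varepsilon=0$ we require $\theta,\hth<1$, so that $f$ is defined. Our estimates hold for every solution. They use no existence or uniqueness result, and of $\delta$ they use only $0\le\delta\le1$.

Set $e=\theta-\hth$ and $z=\hv-v$. Since $f$ is affine in its second argument, subtraction gives the exact equations
\begin{align}
\partial_te-\dv(A\nabla e)&=R:=-\alpha we-k_1\phi_1-k_2\phi_2,\label{E}\\
\partial_tz&=-\frac{\beta(\hth)}{V(\hth)}\,z+f(\hth,v)-f(\theta,v).\label{Z}
\end{align}
By \eqref{M3}, $\phi_2=\delta(1-\rho)\big(\og(\theta,v,\rho)-\og(\hth,v,\rho)\big)$. Hence
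\begin{equation}\label{sign}
\phi_1\ge0,\qquad e\,\phi_2\ge0.
\end{equation}

\subsection{The original statements}\label{claims}

Consider the quantity
\[
S=\alpha w+k_1\delta\Big(1+\frac{(1+\varepsilon-\theta)f(\theta,v)}{\alpha v(1-w\theta)}\Big)
\]
and the coercivity condition
\begin{equation}\label{coer}
|\og(y,v,\rho)-\og(y',v,\rho)|\ge C_\gamma|y-y'|,\qquad y,y'\in[0,1],
\end{equation}
where $C_\gamma$ is a locally bounded measurable function of $(t,x)$. Items (i)--(iv) of Theorems 3.2 and 4.2 of \cite{source} make the following assertions.
\begin{itemize}
\item[(C1)] If $k_1=k_2=0$ and $\inf\alpha>0$, the observer is globally exponentially stable.
\item[(C2)] If $k_1=0$ and $k_2\not\equiv0$, it is locally asymptotically stable.
\item[(C2$'$)] If in addition \eqref{coer} holds with $C_\gamma>0$, it is globally exponentially stable.
\item[(C3)] If $k_2=0$ and $S>0$, it is locally exponentially stable.
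\item[(C4)] If $k_1,k_2\not\equiv0$ and $S+k_2\phi_2>0$, it is locally exponentially stable.
\item[(C4$'$)] If in addition \eqref{coer} holds with $C_\gamma>0$ and $k_2|\phi_2|>k_1\phi_1$, it is globally exponentially stable.
\end{itemize}
In the spatial version $S$ and $S+k_2\phi_2$ must have positive infimum. They are written there with a symbol $\partial_\theta v$, which the proof evaluates as $f(\theta,v)/(\alpha(1-w\theta))$.

Coercivity is printed in \cite{source} with all three arguments of $\og$ varying. That form contradicts the assumption $\og(\cdot,0,\cdot)=0$ made there, and would make (C2$'$) and (C4$'$) vacuous. Condition \eqref{coer} is the form actually used in the proofs of \cite{source}.

\section{Convergence for the within-host model}\label{S3}

\subsection{Theoretical study of the observers}\label{S31}

In this section there is no diffusion and solutions are locally absolutely continuous. The next assumption is needed only for the second part of the theorem. It involves neither $k_2$ nor the trajectory of the observer.

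\begin{assumption}\label{H}
There are constants $a,b>0$ and $K,L,\ell\ge0$ such that
\[
\alpha w\ge a,\qquad \beta(1)\ge b\,v_{\max},\qquad (1+\varepsilon)k_1\le Kv,
\]
and, for all $y\in[0,1]$ with $y<1+\varepsilon$,
\begin{equation}\label{Lip}
f(y,v)-f(\theta,v)\le L(\theta-y)^++\ell\,(y-\theta)^+.
\end{equation}
\end{assumption}

\begin{theorem}\label{T1}
Consider a solution of the within-host model and of its observer.
\begin{enumerate}
\item[(i)] Suppose that $k_1\phi_1\le\kappa k_2|\phi_2|$ along the solution for some $\kappa\in[0,1]$; if $k_1=0$, take $\kappa=0$. Let $C_\gamma\ge0$ satisfy \eqref{coer}; the choice $C_\gamma=0$ is allowed. Then
\[
|e(t)|\le|e(0)|\exp\Big(-\int_0^t\lambda\Big),\qquad \lambda=\alpha w+(1-\kappa)k_2\delta(1-\rho)C_\gamma.
\]
\item[(ii)] Suppose that Assumption \ref{H} holds and that $K\ell<ab$. Choose $0<c<\min\{a,b\}$ with $K\ell<(a-c)(b-c)$. Then
\[
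|e(t)|\le C|e(0)|\exp(-ct),
\]
where $C$ depends only on $a,b,c,K,L,\ell$. Thus the observer is globally exponentially stable, whatever the gain $k_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{sign} and \eqref{coer},
\begin{equation}\label{I0}
eR\le-\alpha we^2-(1-\kappa)k_2|\phi_2||e|\le-\lambda e^2.
\end{equation}
The left side is $d_te^2/2$, and the estimate follows by integration.

(ii) Since $\hv>v$ where $z>0$, we have $0\le k_1\phi_1\le Kz^+$. Also $\beta(\hth)/V(\hth)\ge b$. So \eqref{E}, \eqref{Z}, \eqref{sign} and \eqref{Lip} give
\begin{equation}\label{I1}
\begin{aligned}
e^+R&\le-a(e^+)^2,\\
-e^-R&\le-a(e^-)^2+Ke^-z^+,\\
z^+\partial_tz&\le-b(z^+)^2+(Le^++\ell e^-)z^+.
\end{aligned}
\end{equation}
For $P=e^+$, $N=e^-$ and $Z=z^+$, these inequalities read
\begin{equation}\label{I2}
\tfrac12d_tP^2\le-aP^2,\quad
\tfrac12d_tN^2\le-aN^2+KNZ,\quad
\tfrac12d_tZ^2\le-bZ^2+(LP+\ell N)Z.
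\end{equation}
Increasing $K$ and $\ell$ slightly, we may assume that they are positive. Then
\[
\mu:=K\Big(b-c-\frac{K\ell}{a-c}\Big)>0.
\]
Put $W=MP^2+\ell N^2+KZ^2$ with $M>K^2L^2/(4\mu(a-c))$. By \eqref{I2},
\[
\tfrac12d_tW+cW\le-(a-c)\ell\Big(N-\frac{KZ}{a-c}\Big)^2-\Big((a-c)MP^2-KLPZ+\mu Z^2\Big)\le0.
\]
Hence $W(t)\le W(0)\exp(-2ct)$. Since $e^2=P^2+N^2$ and $Z(0)=0$, the result follows.
\end{proof}

As $\lambda\ge\alpha$, part (i) proves (C1). It also proves (C2), (C2$'$) and (C4$'$) when $\inf\alpha>0$, and more generally when $\int_0^t\lambda$ grows at least linearly, uniformly in the initial error. Part (ii) replaces (C3) and (C4). Its hypotheses can be checked as follows.

\begin{proposition}\label{check}
Let $\varepsilon>0$, $v(0)>0$, $\inf\alpha>0$ and $\inf\beta(1)>0$. Suppose that $k_1$, $\beta(y)$ and $\partial_y\beta(y)$ are bounded for $t\ge0$ and $y\in[0,1]$. Then the observer is globally exponentially stable in each of the following cases:
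\begin{enumerate}
\item[(i)] $\sup k_1$ is sufficiently small;
\item[(ii)] $v\le V(\theta)$ at all times, so that the berry never shrinks;
\item[(iii)] $\beta(y)/(1+\varepsilon-y)$ is nondecreasing in $y\in[0,1]$, for instance if $\beta$ does not depend on $y$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $f(\theta,v)\ge0$ when $v\le\varepsilon\eta^*v_{\max}$. Hence $v\ge v_*:=\min\{v(0),\varepsilon\eta^*v_{\max}\}$, and we may take $K=(1+\varepsilon)\sup k_1/v_*$. Since $\partial_yf$ is bounded, Assumption \ref{H} holds with $a,b,L,\ell$ independent of $k_1$. This settles (i).

In the other two cases we may take $\ell=0$. In case (ii), for $y\ge\theta$,
\[
f(y,v)\le\beta(y)\big(1-v/V(\theta)\big)\le f(\theta,v).
\]
In case (iii), $f(y,v)=\beta(y)-v\beta(y)/V(y)$ is nonincreasing in $y$.
\end{proof}

\subsection{Evaluation of the hypotheses on examples}\label{S32}

This subsection shows why the original hypotheses had to be changed. It is not used in the convergence proofs. We fix $0<\varepsilon\le1/10$, $v_{\max}=1$, $\sigma=9/10$ and $\og=(\theta-\rho)v$. Then \eqref{coer} holds with $C_\gamma=v$. All the data below satisfy the standing assumptions of \cite{source}.

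\begin{proposition}\label{X1}
Without a further damping hypothesis, each of (C2), (C2$'$), (C3), (C4) and (C4$'$) is false.
\end{proposition}

\begin{proof}
Take $\alpha=\exp(-t)/2$, $u=0$, $\beta=0$, $\eta=1/(1+\varepsilon)$, $k_1\in\{0,1\}$ and $k_2\in\{0,\alpha\}$. Let $\theta(0)=v(0)=\rho(0)=1/2$, and let $0<\hth(0)<1$ with $e(0)\ne0$. Then $\hv=v=1/2$ and $\phi_1=0$. With $q=k_2(1-\rho)/2$, the observer solves the linear equation $d_t\hth=\alpha(1-\hth)+q(\theta-\hth)$, whose solution stays in $]0,1[$. Thus $\delta=1$ and $d_te=-(\alpha+q)e$. It follows that
\[
|e(t)|\ge\exp(-3/4)\,|e(0)|\qquad\text{for all }t\ge0.
\]
If $k_1=1$, then $S=\alpha+1$ and $S+k_2\phi_2\ge3/4$. If $k_2=\alpha$, then $k_2|\phi_2|>0=k_1\phi_1$, because $\rho<1$. So the hypotheses of each of the five assertions are met by one of our choices of gains.
\end{proof}

The lower bound on $\beta$ cannot be omitted either, even when $\inf\alpha>0$ and $\ell=0$. Take $\alpha=1/2$, $w=2$, $\eta=1/(1+\varepsilon)$, $k_2=0$ and $\theta(0)=v(0)=1/4$. Let $(\beta,k_1)=(1,0)$ for $t<1/4$ and $(\beta,k_1)=(0,1)$ afterwards. Then $\theta$ increases to $1/2$ and $v\le1/2\le V(\theta)$, so $S\ge1$ and \eqref{Lip} holds with $\ell=0$. If $0<\hth(0)<1/4$, then $e>0$ on $[0,1/4]$, and \eqref{Z} gives $z(1/4)>0$. From then on $z$ and $\hv$ are constant. If $e$ tended to $0$, then $d_te$ would tend to $-(1/2+\varepsilon)z/\hv<0$, which is impossible.

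The last example has no degenerate coefficient. It shows that the inequality $K\ell<ab$ can be neither omitted nor replaced by the criterion of \cite{source}.

\begin{proposition}\label{X2}
There are data satisfying Assumption \ref{H}, with $k_1=2$, with either $k_2=0$ or $k_2=1$, and with $S+k_2\phi_2\ge1$, such that $e$ does not tend to $0$ whenever $\theta(0)<\hth(0)<1$.
\end{proposition}

\begin{proof}
\emph{The data.} Let $s$ be the $2$-periodic function that decreases linearly from $1/3$ to $1/4$ on $[0,1]$ and returns linearly to $1/3$ on $[1,2]$. Let $s'=\pm1/12$ be its right derivative, and let $\chi$ be the indicator function of $\{s'<0\}$. Put $D=1+\varepsilon-s\ge2/3$, $m=192\exp(10)$, and
\[
\alpha=\frac14,\qquad w=\frac{1-4s'}{s},\qquad \eta=\frac{s}{(1-s')D},
\]
\[
\beta(y)=\frac{1+\varepsilon-y}{D}\,h(y),\qquad h(y)=1-\frac{\chi}{4}\tanh\big(m(y-s)\big).
\]
Then $2\le w\le16/3$, which corresponds to $0\le u\le65/72<1/(1+\varepsilon)$. Also $3/13\le\eta\le6/11$. On $[0,1]$ the function $\beta$ is decreasing, at least $3\varepsilon/4$, and bounded together with $\partial_y\beta$. We extend it to $\mathbb R$ as a nonnegative nonincreasing $C^1$ function of $y$. We have
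\[
f(y,r)=h(y)\Big(\frac{1+\varepsilon-y}{D}-\frac{(1-s')r}{s}\Big).
\]
Hence $\theta=v=s$ solves \eqref{M1}--\eqref{M2}, and Assumption \ref{H} holds. We take $\rho(0)=1/4$, so that $1/4\le\rho\le1/3$.

\emph{The observer.} Put $X=\hth-\theta$. As long as $0<\hth<1$,
\begin{equation}\label{XZ}
d_tX=-pX+\frac{2(D-X)}{\hv}z^+,\qquad
d_tz=\frac{\chi}{48}\tanh(mX)-\frac{h(\hth)}{D}X-Bz,
\end{equation}
where $p=\alpha w+k_2(1-\rho)s\le5/3$ and $B=h(\hth)(1-s')/s$. The first equation keeps $X$ positive. Moreover
\[
d_t\hth\le(1-2\hth)/4+2(1+\varepsilon-\hth),
\]
which is negative near $\hth=1$, and $\hv$ stays in $[3\varepsilon/13,1]$. The observer therefore remains in a compact set on which its equations are Lipschitz. It exists for all time, with $\delta=1$. Finally $S=\alpha w+2(1+D/s)\ge2$ and $|\phi_2|\le1/3$, so $S+k_2\phi_2\ge1$.

\emph{Failure of convergence.} Since $X>0$, we have $3/4\le h(\hth)\le1$, with $h=1$ when $s'>0$. This gives $7/3\le B\le5$. By \eqref{XZ}, the function $Y=z+3X$ satisfies
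\[
d_tY\ge-BY+\Big(3B-3p-\frac32\Big)X+\frac{\chi}{48}\tanh(mX)\ge-BY+\frac{\chi}{48}\tanh(mX).
\]
In particular $Y>0$ at all times.

Suppose that $X\to0$. For large $t$ we have $mX\le1$, hence $\tanh(mX)\ge mX/2$ and $2(D-X)/\hv\ge1$. Since $z^+\ge Y-3X$ and $p+3\le5$, the functions $\widetilde X=\exp(5t)X$ and $\widetilde Y=\exp(5t)Y$ then satisfy
\[
d_t\widetilde X\ge\widetilde Y>0,\qquad d_t\widetilde Y\ge\frac{m}{96}\,\chi\widetilde X.
\]
For every large integer $j$, two integrations on $[2j,2j+1]$ give
\[
\widetilde X(2j+2)\ge\widetilde X(2j+1)\ge\frac{m}{192}\widetilde X(2j).
\]
By the choice of $m$, this means $X(2j+2)\ge X(2j)>0$, a contradiction.
\end{proof}

\section{Convergence for the spatial model}\label{S4}

\subsection{Theoretical study of the spatial observers}\label{S41}

We need only the sign of the diffusion term.

\begin{assumption}\label{HA}
The matrix $A$ is bounded on bounded time intervals, and $\int_U\langle A\nabla\psi,\nabla\psi\rangle\,dx\ge0$ for all $t\ge0$ and $\psi\in H^1(U)$.
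\end{assumption}

Let $\|\cdot\|$ be the norm of $L^2(U)$. Solutions are understood in the usual weak sense. For every $T>0$, the functions $\theta$ and $\hth$ belong to
\[
\mathcal W=L^2(0,T;H^1(U))\cap H^1(0,T;H^1(U)^*),
\]
their reaction terms are square integrable on $]0,T[\times U$, and $v,\hv,\rho$ are absolutely continuous from $[0,T]$ to $L^2(U)$.

We use the standard chain rule for the positive part \cite{wachsmuth}. If $\psi\in\mathcal W$, then $\psi^+\in L^2(0,T;H^1(U))$, $\nabla\psi^+=\mathbf 1_{\{\psi>0\}}\nabla\psi$, and
\begin{equation}\label{chain}
\tfrac12\|\psi^+(t)\|^2-\tfrac12\|\psi^+(0)\|^2=\int_0^t\langle\partial_t\psi,\psi^+\rangle\,d\tau,\qquad 0\le t\le T.
\end{equation}

\begin{theorem}\label{T2}
Consider a solution of the spatial model and of its observer, under Assumption \ref{HA}.
\begin{enumerate}
\item[(i)] If the hypotheses of Theorem \ref{T1}(i) hold for almost every $(t,x)$, then
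\[
\|e(t)\|\le\|e(0)\|\exp\Big(-\int_0^t\operatorname*{ess\,inf}_{x\in U}\lambda(\tau,x)\,d\tau\Big).
\]
\item[(ii)] If the hypotheses of Theorem \ref{T1}(ii) hold for almost every $(t,x)$, then
\[
\|e(t)\|\le C\|e(0)\|\exp(-ct),
\]
with the same constants $c$ and $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
The inequalities \eqref{I0} and \eqref{I1} are algebraic, so they hold for almost every $(t,x)$. When \eqref{E} is tested with $\psi=e$, $e^+$ or $-e^-$, the diffusion contributes $\int_U\langle A\nabla\psi,\nabla\psi\rangle\,dx\ge0$ to the left side, and may be dropped.

(i) Test with $e$, use \eqref{I0} and integrate in time.

(ii) Test \eqref{E} with $e^+$ and with $-e^-$, and test \eqref{Z} with $z^+$. By \eqref{chain}, \eqref{I1} and the Cauchy--Schwarz inequality, the functions $P=\|e^+\|$, $N=\|e^-\|$ and $Z=\|z^+\|$ satisfy \eqref{I2}. The rest of the proof of Theorem \ref{T1} applies unchanged.
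\end{proof}

The consequences for (C1)--(C4$'$) are those noted after Theorem \ref{T1}. Proposition \ref{check} also carries over, with the same proof, when its bounds are uniform in $x$ and $\operatorname{ess\,inf}v(0,\cdot)>0$.

\subsection{Evaluation of the spatial hypotheses on examples}

With $A=I$, the solutions of subsection \ref{S32} are spatially constant solutions of \eqref{M1}--\eqref{O}. Whenever $S$ or $S+k_2\phi_2$ was required to be positive, it had positive infimum. So the same examples refute the corresponding assertions of Theorem 4.2 of \cite{source}.

The seasonal coefficients simulated in \cite{source} vanish at isolated times, so they have no positive lower bound. When $\ell=0$ this causes no difficulty, because \eqref{I2} is then triangular.

\begin{proposition}
For either model, suppose that the inequalities of Assumption \ref{H} hold with $\ell=0$, a constant $K$, and nonnegative locally bounded functions of time $a=b$ and $L$. Then
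\[
\|e(t)\|\le\Big(1+Kt\int_0^tL\Big)\exp\Big(-\int_0^ta\Big)\|e(0)\|.
\]
\end{proposition}

\begin{proof}
The derivation of \eqref{I2} is unchanged. Put $E(t)=\exp(\int_0^ta)$. If $X,H\ge0$ and $d_tX^2/2\le-aX^2+HX$, then $E(t)X(t)\le X(0)+\int_0^tEH$. To see this, differentiate $(E^2X^2+\nu)^{1/2}$ and let $\nu\downarrow0$. Applying this to $P$, $Z$ and $N$ in turn gives
\[
EP\le P(0),\qquad EZ\le P(0)\int_0^tL,\qquad EN\le N(0)+KtP(0)\int_0^tL.
\]
The result follows from $\|e\|^2=P^2+N^2$.
\end{proof}

Consider the simulations of \cite{source} in which $\beta$ is proportional to $2-y$ and $v(0)$ is a positive constant. There $\varepsilon=10^{-4}$, so $(2-y)/(1+\varepsilon-y)$ is increasing and $\ell=0$. The functions $a$ and $L$ may be taken to be positive multiples of $(1-\cos10\pi t)(t-3/4)^2$, whose integral over $[0,t]$ is equivalent to $t^3/3$. For these data the observer is thus globally exponentially stable for all constant gains $k_1,k_2\ge0$.

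\section{Conclusion and prospects}\label{S5}

Under the corrected hypotheses, the convergence of both observers follows from the signs \eqref{sign} and the inequalities \eqref{I0} and \eqref{I1}. The rot correction never increases the size of the error. The volume correction may have an arbitrarily large gain when Assumption \ref{H} holds with $\ell=0$. It can, however, destroy convergence when overestimating the inhibition rate leads to overestimating the volume, as for the periodically shrinking berry of Proposition \ref{X2}.

The condition $K\ell<ab$ is sufficient, and we do not claim that it is necessary for given coefficients. For periodic coefficients it would be useful to have an exact criterion that accounts for the relative lengths of the growing and shrinking phases.

\end{document}
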